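# EXACT PARAMETER REGIONS OF THE ASYNCHRONOUS MULTISPLITTING AOR METHOD FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asynchronous multisplitting AOR method for linear complementarity problems with $H_+$-matrices is known to converge for $0\le\gamma\le\omega<2/(1+\rho)$, where $\rho$ is the spectral radius of the modulus of the Jacobi matrix. Its best reported results, however, have $\gamma>\omega$. We determine all $\gamma\ge0$ and $\omega>0$ that guarantee convergence for every $H_+$-matrix with $\rho\le\rho_0$, every compatible triangular multisplitting and every asynchronous schedule. They form a pentagon, which contains all pairs with $\gamma\le1$ and $\omega\le1$. For block multisplittings of diagonally dominant $H_+$-matrices with sign-symmetric couplings inside the blocks, both parameters may exceed one by an amount independent of $\rho$. For classes of this kind the exact region is found apart from one strip, $\omega<1<\gamma\le\gamma^*$. A rate of convergence is derived for the five-point model problem.

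*Key words:* Linear complementarity problem, Matrix multisplitting, AOR method, Asynchronous iteration, Convergence region.

## 1. Introduction

Given $M=(m_{kj})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.$$

Multisplitting methods for this problem were studied in [2] and [3]. Bai and Huang [4] introduced an asynchronous accelerated overrelaxation (AOR) version. With $D=\operatorname{diag}(M)$ and $\rho=\rho(|I-D^{-1}M|)$, they proved its convergence for $H_+$-matrices when

$$0\le\gamma\le\omega,\qquad 0<\omega<2/(1+\rho).$$

Their experiments, however, are fastest at $(\gamma,\omega)=(1.9,1.2)$, on a matrix with $2/(1+\rho)\approx1.0005$. This raises the question of which parameters are really safe, especially when $\gamma>\omega$.

For a linear system, an AOR sweep with $\gamma>\omega$ is a damped SOR sweep, and regions with $\gamma>\omega$ are classical (see, e.g., Martins [15]). For the LCP this reduction fails, because the damping acts inside the projection. The usual componentwise majorization of the error leads to the condition

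$$|1-\omega|+\rho\max\{\omega,2\gamma-\omega\}<1,$$

which shrinks to $\gamma\le\omega\le1$ as $\rho\to1$. Related conditions for modulus-based methods are given in [9].

In this paper we answer the question in two settings.

For arbitrary compatible triangular multisplittings, Theorem 2 gives the exact region over all $H_+$-matrices with $\rho\le\rho_0$. A sweep may increase the maximum norm of the error there, so the proof estimates the oscillation of the iterates instead.

For block multisplittings, such as those actually used in [4], Theorem 3 replaces $2/(1+\rho)$ by $2/(1+\rho-2\gamma\tau)$ when $\gamma\le\omega$ and the couplings used are not too large. Here $\tau$ is formed from products of symmetrically placed entries within a block. The theorem also covers pairs with $\gamma>\omega$. Theorem 4 shows that the resulting region is exact on natural classes of diagonally dominant matrices, apart from one strip which we leave undecided. Theorem 5 applies it to the test problem of [4].

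Finally, we comment on related work. The bound $2/(1+\rho)$ goes back to Chazan and Miranker [7]. It recurs in [11], [18] and [8], and [16, Theorem 5.2] shows that the usual majorant of projected SOR gives nothing beyond it. Energy arguments give other ranges for symmetric matrices, but for sequential iterations [14] or for random updates with bounded delays [6]. Our use of intervals is related to the box condition of [5]. The idea of restoring positivity by subtracting a multiple of an earlier value is borrowed from the theory of monotone multistep methods [12], and monotone overrelaxation also occurs in lattice Boltzmann schemes [1].

## 2. Description of the Method

Let $M$ have a positive diagonal. Write $A=(a_{kj})=I-D^{-1}M$, with strictly lower and upper triangular parts $A_L$ and $A_U$. There are $\alpha$ processors, with nonnegative diagonal weighting matrices $E_i$ that sum to $I$.

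At step $p$, processor $i$ uses a strictly lower triangular matrix $(a^{i,p}_{kj})$. We call the multisplittings *compatible* if every $a_{kj}^{i,p}$ lies between $0$ and $a_{kj}$. This is the hypothesis of [4, Theorem 2], and it is assumed throughout.

A *schedule* consists of nonempty sets $J(p)\subseteq\{1,\dots,\alpha\}$ and integers $0\le s_i(p)\le p$, such that each $i$ belongs to infinitely many $J(p)$ and $s_i(p)\to\infty$. Throughout, $\gamma\ge0$ and $\omega>0$.

**Method 2.1** ([4, Method 2.2]). *Choose $z^0\in\mathbb R^n$. At step $p$, each processor $i\in J(p)$ reads $z=z^{s_i(p)}$ and computes $\hat z=\hat z^{i,p}$ by the sweep*

$$\hat z_k=\max\Big\{0,\ z_k-\frac{\omega}{m_{kk}}[Mz+q]_k+\gamma\sum_{j<k}a^{i,p}_{kj}(\hat z_j-z_j)\Big\},\qquad k=1,\dots,n.\tag{1}$$

*The next iterate is*

$$z^{p+1}=z^p+\sum_{i\in J(p)}E_i(\hat z^{i,p}-z^p).\tag{2}$$

We say that the method is *convergent* if $z^p$ tends to the solution of the LCP$(M,q)$ for every $q$, every $z^0$ and every schedule.

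The following example shows the difficulty with $\gamma>\omega$. Let $n=2$, $D=I$, $a_{12}=a_{21}=a_{21}^{i,p}=3/4$ and $q=(4,-2)^T$, so that the solution is $(0,2)^T$. For $\gamma=1$ and $\omega=1/4$, the sweep maps $(1,1)^T$ to $(0,11/16)^T$. The maximum norm of the error grows from $1$ to $21/16$, although $M$ is strictly diagonally dominant.

## 3. Preliminaries

We write $t_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)^T$. The matrix $M$ is an $H_+$-matrix if its diagonal is positive and $\rho(|A|)<1$. In that case the LCP$(M,q)$ has a unique solution $z^*$ (see [3]), characterized by

$$z^*=\max\{0,\ z^*-\omega D^{-1}(Mz^*+q)\}.\tag{3}$$

We use the Perron–Frobenius theory [17] freely. In particular, the spectral radius of an irreducible nonnegative matrix increases strictly with each entry.

**Lemma 1.** *The errors $e=z-z^*$ and $\hat e=\hat z-z^*$ of a sweep satisfy*

$$\hat e_k=\theta_k\Big((1-\omega)e_k+\omega[Ae]_k+\gamma\sum_{j<k}a_{kj}^{i,p}(\hat e_j-e_j)\Big)\quad\text{with some }\theta_k\in[0,1].$$

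*Proof.* Subtract (3) from (1), and note that $t\mapsto t_+$ is nondecreasing with Lipschitz constant one. ∎

**Lemma 2.** *Suppose that each $E_i$ equals $\varepsilon_iI$ on an index set $P$, and let $f$ be a convex function of the components in $P$. If $f(\hat z^{i,p})\le b$ for all $i\in J(p)$ with $\varepsilon_i>0$, then*

$$(f(z^{p+1})-b)_+\le(f(z^p)-b)_+\prod_{i\in J(p)}(1-\varepsilon_i).$$

*Consequently $\limsup f(z^p)\le\limsup f(\hat z^{i,p})$, where the second limit is taken over $i\in J(p)$, $p\to\infty$.*

*Proof.* On $P$, (2) is a convex combination in which $z^p$ has weight $1-\sum_{i\in J(p)}\varepsilon_i\le\prod_{i\in J(p)}(1-\varepsilon_i)$. The last assertion follows because some $\varepsilon_i$ is positive and processor $i$ is active infinitely often. ∎

Next we divide a schedule into *cycles*. Put $p_0=0$. Let $p_t'\ge p_t$ be the least integer such that $s_i(p)\ge p_t$ for all $i$ and all $p\ge p_t'$. Let $p_{t+1}$ be the least integer such that $J(p_t'),\dots,J(p_{t+1}-1)$ together contain all processors. In the synchronous case $p_t=t$.

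A partition of $\{1,\dots,n\}$ is called a partition into *cells* if each $E_i$ is a multiple $\varepsilon_{i,P}I$ of the identity on each cell $P$. Single indices always form such a partition. Put

$$\chi=\min_P\Big(1-\prod_i(1-\varepsilon_{i,P})\Big).$$

Since $\sum_i\varepsilon_{i,P}=1$, we have $1/2<\chi\le1$.

**Lemma 3.** *Let $\|\cdot\|_P$ be norms on the cells, and let $\|e\|=\max_P\|e\|_P$. Suppose that for some $\eta\in[0,1)$ every sweep of every processor $i$ satisfies $\|\hat e\|_P\le\eta\|e\|$ whenever $\varepsilon_{i,P}>0$. Then*

$$\|z^p-z^*\|\le\big(1-\chi(1-\eta)\big)^t\,\|z^0-z^*\|\qquad\text{for }p\ge p_t.$$

*Proof.* The case $t=0$ follows from (2) by induction on $p$. Suppose that $\|z^p-z^*\|\le\Delta$ for $p\ge p_t$. From step $p_t'$ on, Lemma 2 applies with $f=\|\cdot-z^*\|_P$ and $b=\eta\Delta$. For $p\ge p_{t+1}$ it gives $\|z^p-z^*\|_P\le\eta\Delta+(1-\chi)(1-\eta)\Delta$, which is the required bound. ∎

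## 4. Convergence Theories

In this section the compatible multisplittings are arbitrary. Put

$$\bar\omega=\max\{1,\omega\},\qquad\Lambda=\max\{1,\ 2\gamma/\bar\omega-1\},\qquad G=\Lambda|A_L|+|A_U|.$$

**Theorem 1.** *Let $M$ be an $H_+$-matrix. If $\rho(G)<(2-\bar\omega)/\bar\omega$, then Method 2.1 is convergent. In particular, it is convergent for all $\gamma\le1$ and $\omega\le1$.*

*Proof.* For $\omega\ge1$ the standard argument suffices. Choose $u>0$ and $\sigma<(2-\omega)/\omega$ with $Gu\le\sigma u$, and put $\eta=\omega-1+\omega\sigma<1$. For $0\le x\le\gamma$ we have $|\omega-x|+x\le\omega\Lambda$. Hence, if $|e|\le u$, Lemma 1 and induction on $k$ give

$$|\hat e_k|\le(\omega-1)u_k+\omega[Gu]_k\le\eta u_k.$$

Lemma 3 now applies, with single indices as cells.

Let $\omega<1$, so that $\Lambda=|1-\gamma|+\gamma$ and $\rho(G)<1$. For each sweep define

$$y=z+\frac\gamma\omega(\hat z-z),\qquad g_k=-\frac{q_k}{m_{kk}}+\sum_j\big[a_{kj}^{i,p}y_j+(a_{kj}-a_{kj}^{i,p})z_j\big],$$

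$$h_k=\max\Big\{g_k,\ -\frac{1-\omega}{\omega}z_k\Big\}.$$

Then (1) becomes

$$\hat z=\max\{0,(1-\omega)z+\omega g\}=(1-\omega)z+\omega h,\qquad y=(1-\gamma)z+\gamma h.\tag{4}$$

Suppose that, for every $j$, both $z_j$ and $h_j$ lie in an interval $I_j$ of length $d_j$. By (4), $y_j$ lies in the concentric interval of length $\Lambda d_j$. By compatibility, the $j$-th term in $g_k$ is $a_{kj}$ times a convex combination of $y_j$ and $z_j$, and it equals $a_{kj}z_j$ for $j>k$. Therefore

$$g_k\text{ lies in an interval of length }[Gd]_k\text{ that does not depend on the sweep.}\tag{5}$$

First, we show that the iteration is bounded. Take $\Delta\ge\|z^0\|_\infty/\omega$ such that $\|g\|_\infty\le\Delta$ for the sweeps at step $0$. Fix $N$. Let $I_k$ be the smallest interval that contains $[-\Delta,\Delta]$ and the values $g_k$ of all sweeps up to step $N$, and let $d_k$ be its length.

By (1) and (2), $z_k^p\ge-\|z^0\|_\infty$ for all $p$. Hence $g_k\le h_k\le\max\{g_k,\Delta\}$, so that $h_k\in I_k$. By (2), (4) and induction, $z_k^p\in I_k$ for $p\le N$.

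The interval in (5) meets $[-\Delta,\Delta]$, so $d\le Gd+2\Delta\mathbf 1$. Thus $d\le2\Delta(I-G)^{-1}\mathbf 1$ for every $N$, and all quantities in (4) are bounded.

Second, we pass to the limit. Denote upper and lower limits by overbars and underbars. They are taken over all sweeps for $g_k$ and $h_k$, and over all $p$ for $z^p_k$. Put $d_k=\overline h_k-\underline h_k$.

Lemma 2 with $f(z)=z_k$, together with (4), gives $\overline z_k\le(1-\omega)\overline z_k+\omega\overline h_k$. The choice $f(z)=-z_k$ gives the corresponding lower bound, and also $\underline z_k\ge0$. Hence

$$\underline h_k\le\underline z_k\le\overline z_k\le\overline h_k,\qquad\underline z_k\ge0.\tag{6}$$

Applying (5) to arbitrarily small enlargements of the intervals $[\underline h_j,\overline h_j]$, we obtain $\overline g_k-\underline g_k\le[Gd]_k$.

Third, we show that the projection does not increase the oscillation, that is,

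$$d_k\le\overline g_k-\underline g_k.\tag{7}$$

If $\overline g_k\ge0$, then $\underline z_k\ge0$ gives $\overline h_k\le\overline g_k$. Since $h_k\ge g_k$, (7) follows. If $\overline g_k<0$, then Lemma 2 and (4) give

$$\overline z_k\le\max\{0,(1-\omega)\overline z_k+\omega\overline g_k\}.$$

This forces $z_k^p\to0$, and hence $h_k\to0$. Thus $d_k=0$, and (7) holds again.

We conclude that $0\le d\le Gd$, so $d=0$. By (4) and (6), the vectors $z^p$, $h$ and $\hat z$ have a common limit. By (1), this limit satisfies (3). ∎

**Remark.** For $\gamma=1$ and $\omega<1$ we have $G=|A|$, and the proof does not use triangularity. Let $F_{i,p}$ have diagonal $D$, and let each of its off-diagonal entries lie between $0$ and the corresponding entry of $M$. The solution $\hat z$ of the LCP$(F_{i,p}/\omega,\ q+(M-F_{i,p}/\omega)z)$ satisfies (1) with $\gamma=1$, coefficients $I-D^{-1}F_{i,p}$, and the sum taken over all $j$. Hence the implicit method [4, Method 2.1] with $\beta=1$ remains convergent when such splitting matrices are divided by any $\omega\in(0,1)$.

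**Theorem 2.** *Let $0<\rho_0<1$. Method 2.1 is convergent for every $H_+$-matrix with $\rho(|A|)\le\rho_0$ and all compatible multisplittings if and only if*

$$\omega<\frac2{1+\rho_0}\qquad\text{and}\qquad\rho_0(2\gamma-\bar\omega)\le2-\bar\omega.\tag{8}$$

*If (8) fails, there is a nonconstant periodic orbit for an M-matrix of this class, even without delays.*

*Proof.* Put $\xi_0=(2-\bar\omega)/\bar\omega$. Condition (8) is equivalent to $\rho_0<\xi_0$ together with $\Lambda\rho_0\le\xi_0$.

If $\Lambda=1$, then $\rho(G)\le\rho_0<\xi_0$. Let $\Lambda>1$. Every irreducible principal submatrix of $|A|$ of order at least two contains a nonzero entry of $|A_U|$, because the indices cannot decrease all the way around a cycle. Hence $\rho(G)<\Lambda\rho_0\le\xi_0$. In both cases Theorem 1 applies.

For necessity we distinguish three cases, with $s_i(p)=p$ in each.

First, let $\omega\ge2$. For $n=1$, $M=1$ and $q=-1$, the iterates alternate between $0$ and $\omega$.

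Second, let $2/(1+\rho_0)\le\omega<2$. Take $n=2$, $D=I$ and $a_{12}=a_{21}=\xi_0\le\rho_0$. Use one processor with $a_{21}^{i,p}=0$, and let $q=-2M\mathbf 1$. The errors $\pm(1,-1)^T$ alternate.

Third, let $\omega<2$ and $\rho_0(2\gamma-\bar\omega)>2-\bar\omega$. Put $\omega_\ell=1-(1-\omega)^\ell$, where $\ell=1$ if $\omega\ge1$. If $\omega<1$, take $\ell$ so large that the inequality below holds. In either case,

$$\xi:=\frac{2-\omega_\ell}{\omega_\ell}>0,\qquad\vartheta:=\frac{\rho_0(\gamma-1+\gamma\xi)}{\xi}=\frac{\rho_0(2\gamma-\omega_\ell)}{2-\omega_\ell}>1.$$

Define $v_1=1$, $v_2=-\rho_0/\xi$, $v_3=\rho_0^2/\xi^2$, and $v_k=\vartheta v_{k-1}$ for $k\ge4$. Choose $n\ge4$ with $\xi/v_n\le\rho_0$. Let $M=I-A$, where the only nonzero entries of $A$ are

$$a_{k,k-1}=\rho_0\quad(2\le k\le n),\qquad a_{1n}=\xi/v_n.$$

Then $M$ is an M-matrix and $\rho(|A|)\le\rho_0$. Use $n$ processors, with $E_k$ the projection onto coordinate $k$. For each of them, let the triangular matrix consist of the entries $a_{k,k-1}$ with $k\ge4$.

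As long as the projection is inactive, a sweep gives $\hat e=(1-\omega)e+\omega g$, where now

$$g_1=a_{1n}e_n,\quad g_2=\rho_0e_1,\quad g_3=\rho_0e_2,\quad g_k=\rho_0\big((1-\gamma)e_{k-1}+\gamma g_{k-1}\big)\quad(k\ge4).$$

For $k\ge2$, $g_k$ depends only on $e_1,\dots,e_{k-1}$. It equals $-\xi v_k$ when these components agree with those of $v$.

Start with $e=v$, and activate the processors in the order $n,n-1,\dots,1$, each one $\ell$ times in succession. For $k\ge2$, the component $v_k$ is replaced by

$$(1-\omega_\ell)v_k-\omega_\ell\xi v_k=-v_k.$$

The same holds for $k=1$, since by then $g_1=-a_{1n}v_n=-\xi v_1$. Thus $v$ is mapped to $-v$, and likewise $-v$ to $v$. Only finitely many error vectors occur. Hence the projection is indeed inactive if $q=-Mz^*$ and $z^*$ is a sufficiently large multiple of $\mathbf 1$. ∎

The region (8) is a pentagon. Its vertices in the $(\gamma,\omega)$-plane are

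$$(0,0),\quad\Big(\frac{1+\rho_0}{2\rho_0},0\Big),\quad\Big(\frac{1+\rho_0}{2\rho_0},1\Big),\quad\Big(\frac2{1+\rho_0},\frac2{1+\rho_0}\Big),\quad\Big(0,\frac2{1+\rho_0}\Big).$$

## 5. Block Multisplittings

By Theorem 2, a fixed amount of overrelaxation is impossible as $\rho\to1$ unless the problem has more structure. The following structure is present in [4, Section 6].

A *block multisplitting* consists of a partition into cells and of sets $J_1,\dots,J_\alpha$, each a union of cells, with two properties:

1. $E_i$ vanishes outside $J_i$;
2. $a_{kj}^{i,p}=a_{kj}$ if $k>j$ and $k,j\in J_i$, and $a_{kj}^{i,p}=0$ otherwise.

The sets $J_i$ may overlap. Let $A_0$ be the part of $A_L$ whose row and column lie in the same cell.

Two distinct indices $k,j$ are *partners* if they lie in the same cell and $a_{kj}a_{jk}>0$. Choose numbers $c_{kj}$ between $0$ and $a_{kj}$, with $c_{kj}=0$ unless $k$ and $j$ are partners. Put

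$$\kappa=\max\{\gamma,\omega\},\qquad\tau_k=\sum_ja_{kj}c_{jk}-\max_jc_{kj}c_{jk},\qquad\delta_k=(\kappa-1-\gamma\kappa\tau_k)_+.$$

For a positive vector $u$ and a cell $P$, define

$$\|e\|_P=\max\Big\{\max_{k\in P}\frac{|e_k|}{u_k},\ \max_{j,k\in P,\ j>k}\frac{|e_j-\gamma c_{jk}e_k|}{u_j-\gamma|c_{jk}|u_k}\Big\}.$$

Under (9) below the denominators are positive, so this is a norm. It records that a component has inherited part of the error of each partner updated before it. When that part is fed back, it cancels the negative term $(1-\kappa)e_k$.

**Lemma 4.** *Let $0<\lambda<1$, and suppose that for all $k$ and $j$*

$$(\kappa/\omega-1)u_k+2\kappa|c_{kj}|u_j\le\lambda u_k,\tag{9}$$

$$\kappa[(I-|A|)u]_k\ge(1-\lambda)[(I-\gamma|A_0|)u]_k+2\delta_ku_k.\tag{10}$$

*Then every sweep of processor $i$ satisfies $\|\hat e\|_P\le\eta\|e\|$ on all cells $P\subseteq J_i$, where $\eta=1-(\omega/\kappa)(1-\lambda)$.*

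*Proof.* The relation of Lemma 1 is homogeneous, so we may assume that $\|e\|\le1$. Put $y=e+(\kappa/\omega)(\hat e-e)$. Since $\hat e=(1-\omega/\kappa)e+(\omega/\kappa)y$, it suffices to prove $\|y\|_P\le\lambda$. For $k\in J_i$, Lemma 1 takes the form

$$y_k=\theta_kw_k+(1-\theta_k)(1-\kappa/\omega)e_k,\tag{11}$$

where

$$w_k=(1-\kappa)e_k+\kappa[Ae]_k+\gamma\sum_{j\in J_i,\ j<k}a_{kj}(y_j-e_j).$$

We prove the following three inequalities by induction on $k\in J_i$, with $l$ ranging over the cell $P$ of $k$:

$$|y_k|\le\lambda u_k,\tag{12a}$$

$$|y_k-\gamma c_{kl}y_l|\le\lambda(u_k-\gamma|c_{kl}|u_l)\qquad(l<k),\tag{12b}$$

$$|y_k-\kappa c_{kl}e_l|\le\lambda u_k-\kappa|c_{kl}|u_l\qquad(l>k).\tag{12c}$$

The first two give the lemma.

Fix $k$. For $j\in P\setminus\{k\}$ set

$$(x_j,v_j,\beta_j,\beta_j')=\begin{cases}(y_j,\ \lambda u_j,\ \gamma,\ \kappa),&j<k,\\(e_j,\ u_j,\ \kappa,\ \gamma),&j>k.\end{cases}$$

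Sums over $j$ below run over $P\setminus\{k\}$. The induction hypothesis (for $j<k$) and $\|e\|\le1$ (for $j>k$) give

$$|x_j|\le v_j,\qquad|x_j-\beta_j'c_{jk}e_k|\le v_j-\beta_j'|c_{jk}|u_k.\tag{13}$$

Write $w_k=(1-\kappa)e_k+\sum_j\beta_ja_{kj}x_j+r_k$. Since $\gamma\le\kappa$, the bounds $|e|\le u$ and (12a) for earlier indices imply

$$|r_k|\le\kappa[|A|u]_k-\sum_j\beta_j|a_{kj}|u_j.\tag{14}$$

Fix $l\in P\setminus\{k\}$ and $c\in\{0,c_{kl}\}$. If $P=\{k\}$, take $c=0$ and omit the terms involving $l$. All of (12) is contained in the inequality

$$|y_k-\beta_lc\,x_l|\le\lambda u_k-\beta_l|c|v_l.\tag{15}$$

By (11) and convexity, it is enough to verify (15) with $y_k$ replaced by $(1-\kappa/\omega)e_k$, and with $y_k$ replaced by $w_k$. The first case follows from (9), because $|x_l|\le v_l$ and $\beta_lv_l\le\kappa u_l$.

For the second case, put $b_l=a_{kl}-c$, and $b_j=a_{kj}$ for $j\ne l$. Then $|b_l|=|a_{kl}|-|c|$ and $b_jc_{jk}\ge0$. Since $\beta_j\beta_j'=\gamma\kappa$,

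$$w_k-\beta_lc\,x_l=\sum_j\beta_jb_j(x_j-\beta_j'c_{jk}e_k)+\zeta e_k+r_k,\qquad\zeta=1-\kappa+\gamma\kappa\sum_jb_jc_{jk}.$$

The definition of $\tau_k$ gives $\zeta\ge-\delta_k$, so $|\zeta|\le\zeta+2\delta_k$. When we insert (13), the terms containing $\sum_jb_jc_{jk}$ cancel. With (14) we obtain

$$\begin{aligned}|w_k-\beta_lc\,x_l|&\le\sum_j\beta_j|b_j|v_j+(1-\kappa+2\delta_k)u_k+|r_k|\\&\le(1-\kappa+2\delta_k)u_k+\kappa[|A|u]_k-\gamma(1-\lambda)[|A_0|u]_k-\beta_l|c|v_l.\end{aligned}$$

By (10), this is at most $\lambda u_k-\beta_l|c|v_l$. The induction is complete. ∎

**Theorem 3.** *Let $M$ be an $H_+$-matrix with a block multisplitting, and let $u>0$ satisfy $\rho_k:=[|A|u]_k/u_k\le1$ for all $k$. Suppose that*

$$\kappa/\omega+2\kappa|c_{kj}|u_j/u_k<2\qquad\text{for all }k,j,\tag{16}$$

*and that each $k$ satisfies*

$$\kappa(1-\gamma\tau_k)\le1\qquad\text{or}\qquad\kappa(1+\rho_k-2\gamma\tau_k)<2.\tag{17}$$

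*Then Method 2.1 is convergent.*

*Proof.* Replace $u$ by $u+\varepsilon(I-|A|)^{-1}\mathbf 1$ with a small $\varepsilon>0$. The strict inequalities in (16) and (17) persist, and now $\rho_k<1$ for all $k$.

The first alternative in (17) says that $\delta_k=0$. If $\delta_k>0$, the second says that $\kappa(1-\rho_k)>2\delta_k$. Hence (9) and (10) hold strictly at $\lambda=1$, and therefore also for some $\lambda<1$. Apply Lemmas 4 and 3. ∎

For example, suppose that $A$ is irreducible, $u$ is the Perron vector of $|A|$, $\gamma\le\omega$ and $2\omega|c_{kj}|u_j<u_k$ for all $k,j$. Then the method is convergent whenever

$$\omega\,\big(1+\rho-2\gamma\min_k\tau_k\big)<2.$$

The choice $c_{kj}=0$ returns the bound of [4].

We now show that the gain is best possible. Let $\nu\ge2$ be an integer, and let $0<\mu\le1/4$ with $\nu\mu<1$. Denote by $\mathcal B(\nu,\mu)$ the class of $H_+$-matrices with a block multisplitting such that $|A|\mathbf 1\le\mathbf 1$ and every index $k$ has at least $\nu$ partners $j$ with $|a_{kj}|\ge\mu$ and $|a_{jk}|\ge\mu$. Put

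$$\tau=(\nu-1)\mu^2,\qquad\gamma^*=\frac2{1+\sqrt{1-4\tau}}.$$

Thus $\gamma^*$ is the smaller root of $1-x+\tau x^2$. Since $\tau<\mu(1-\mu)\le3/16$, we have $1<\gamma^*<4/3$. The number $\gamma^*$ is Young's optimal SOR parameter [17] for the Jacobi radius $2\mu\sqrt{\nu-1}$, which is that of the infinite $\nu$-regular tree with edge weight $\mu$ [13].

**Theorem 4.** *Suppose that $(\gamma,\omega)$ does not lie in the strip $\omega<1<\gamma\le\gamma^*$. Then Method 2.1 is convergent on the whole class $\mathcal B(\nu,\mu)$ if and only if*

$$\gamma\le\gamma^*\qquad\text{and}\qquad\omega(1-\gamma\tau)\le1.\tag{18}$$

*If (18) fails, there is a counterexample with a symmetric M-matrix and nonoverlapping blocks.*

*Proof.* Assume (18). If $\gamma\le1$ and $\omega\le1$, Theorem 1 applies. Otherwise $\omega\ge1$, and (18) gives $\kappa\le\gamma^*$ and $\kappa(1-\gamma\tau)\le1$. Take $u=\mathbf 1$. Put $c_{kj}=\mu\operatorname{sgn}a_{kj}$ for partners with $|a_{kj}|,|a_{jk}|\ge\mu$, and $c_{kj}=0$ otherwise. Then $\tau_k\ge\tau$ and $\kappa/\omega+2\kappa\mu\le3\kappa/2<2$. So Theorem 3 applies.

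Now let (18) fail. We construct a counterexample in three steps.

*Step 1: one cell.* Let $r$ be large. By [10], there is a finite connected $\nu$-regular graph of girth greater than $2r+3$. Let it have $n_0$ vertices, numbered by nondecreasing distance from vertex $1$. Let $F=F_L+F_U$ be its adjacency matrix, split into triangular parts, and let $v$ be a vertex at distance $r$ from $1$. Define

$$R=\omega(I-\gamma\mu F_L)^{-1},\qquad Q=I-R(I-\mu F),\qquad K_t=Q^tR,\qquad Z=(I-\mu F)^{-1}.$$

The matrix $Z$ is positive, with all row sums equal to $1/(1-\nu\mu)$. Moreover,

$$\sum_{t\ge0}K_ts^t=\omega\big[(1+(\omega-1)s)I-\mu(\gamma+(\omega-\gamma)s)F_L-\mu\omega sF_U\big]^{-1}.\tag{19}$$

Expand the right-hand side as a sum over walks. A step to a higher index carries a factor $s$, and only such steps can increase the distance from $1$. The ball of radius $r+1$ about $1$ induces a tree.

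Hence the two lowest orders of the entries $(1,v)$ and $(v,1)$ involve only the geodesic and the $r(\nu-1)+\nu$ walks of length $r+2$ between these vertices. With $b=1-\omega+\nu\gamma\omega\mu^2$, entry $(1,v)$ equals

$$\omega(\omega\mu s)^r\big[1+\big(r(1-\omega+\gamma\omega\tau)+b\big)s+O(s^2)\big].$$

For $\gamma>0$, entry $(v,1)$ equals

$$\omega(\gamma\mu)^r\Big[1+\Big(r\frac\omega\gamma(1-\gamma+\tau\gamma^2)+b\Big)s+O(s^2)\Big].$$

There are three cases.

- If $\omega(1-\gamma\tau)>1$, the first series has a negative coefficient for large $r$.
- If $\gamma^*<\gamma\le1/\mu$, then $1-\gamma+\tau\gamma^2<0$, because this quadratic takes the negative value $\nu-1/\mu$ at $1/\mu$. So the second series has a negative coefficient for large $r$.
- If $\gamma>1/\mu$, then for large $r$ the entry $\omega(\gamma\mu)^r$ of $K_0$ exceeds every entry of $Z$.

Fix such an $r$, and put $S_t=\sum_{j<t}|K_j|$. The rational function (19) equals $Z$ at $s=1$, so none of its entries vanishes identically. Hence $S_t$ is positive for large $t$.

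If $S_t$ is bounded, then $\sum_jK_j=Z$, and in each of the three cases $S_\infty\ge Z$ with $S_\infty\ne Z$. Otherwise some entry of $S_t$ tends to infinity.

*Step 2: the matrix.* Take $\alpha=n_0+1$ copies of the graph as cells $J_1,\dots,J_\alpha$, with $E_i$ the projection onto $J_i$. Choose a perfect matching of all the indices that joins every two cells by exactly one edge. Let $\Pi$ be its permutation matrix.

For positive $S$, the matrix $(I\otimes S)\Pi$ is irreducible. Indeed, in its graph one step leads from a cell to the mate of any index of that cell, and thus into every other cell.

We have $\rho((I\otimes Z)\Pi)=1/(1-\nu\mu)$. By Step 1 and the Perron–Frobenius theory, there is a $t_0$ such that $S_{t_0}$ is positive and $\rho((I\otimes S_{t_0})\Pi)>1/(1-\nu\mu)$. Choose $\phi\in(0,1-\nu\mu)$ such that

$$\Gamma=\phi(I\otimes S_{t_0})\Pi\quad\text{has}\quad\rho(\Gamma)>1,$$

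and such that $T=I\otimes Q+\phi(I\otimes R)\Pi$ is nonsingular. The latter requirement excludes only finitely many $\phi$, since $(I\otimes R)\Pi$ is nonsingular. Put

$$M=I-\mu(I\otimes F)-\phi\Pi,\qquad q=-M\mathbf 1.$$

This is a symmetric M-matrix in $\mathcal B(\nu,\mu)$, and $z^*=\mathbf 1$. Without the projection, processor $i$ would turn the error $e$ into block $i$ of $Te$, where $T=I-(I\otimes R)M$.

*Step 3: the schedule.* Let $e\ne0$ and $Y_0=\emptyset$. Let $Y_{t+1}$ consist of all vectors whose $i$-th block, for each $i$, is the $i$-th block of $Ty$ for some $y\in Y_t\cup\{e\}$, where $y$ may depend on $i$.

These finite sets increase with $t$. Their union $Y$ is a Cartesian product over the cells, and $TY\subseteq Y$. Without the projection, a schedule in which all processors are always active can produce the elements of $Y_1,Y_2,\dots$ in turn. Each processor simply reads a suitable earlier iterate.

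We claim that $Y$ is unbounded. Otherwise put $d_k=\sup_Yy_k-\inf_Yy_k$. Fix a cell $i$, an $i$-th block $x^0$ of an element of $Y$, and vectors $y^0,\dots,y^{t_0-1}\in Y$. By the product structure, the recursion $x^{t+1}=Qx^t+\phi R[\Pi y^t]_{J_i}$ produces $i$-th blocks of elements of $Y$. It ends with

$$x^{t_0}=Q^{t_0}x^0+\phi\sum_{t<t_0}K_{t_0-1-t}[\Pi y^t]_{J_i}.$$

The components of $[\Pi y^t]_{J_i}$ come from distinct cells. They can therefore be chosen independently, each near its supremum or its infimum. Maximizing and minimizing one component of $x^{t_0}$ gives $d\ge\Gamma d$.

Multiplication by the positive left Perron vector of $\Gamma$ yields $d=0$. Hence $Y=\{Te\}$, and $Te$ is a fixed point of $T$. Since $I-T$ and $T$ are nonsingular, $e=0$. This contradiction proves the claim.

Now run Method 2.1 with this schedule from any iterate with error $e\ne0$. As long as the new errors have maximum norm less than one, the new iterates are positive, so the projection has been inactive. Because $Y$ is unbounded, a new iterate with $\|z^p-z^*\|_\infty\ge1$ must appear.

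At that point restart the construction from $z^p$, and never read an older iterate again. Repeating this gives an admissible schedule with $\|z^p-z^*\|_\infty\ge1$ infinitely often. ∎

## 6. The Model Problem

Let $M$ be the five-point Laplacian on an $\bar n\times\bar n$ grid in the natural ordering, so that $a_{kj}=1/4$ for neighbouring points. Consider a block multisplitting whose cells are strips of at least two consecutive grid lines. The overlapping multisplitting reported in [4, Section 6] is of this kind, with $\bar n=70$, four strips and $\chi=3/4$.

**Theorem 5.** *For this problem, let $0\le\gamma\le4-2\sqrt2$ and $1\le\omega\le8/(8-\gamma)$. Then*

*(a) Method 2.1 is convergent for every $\bar n$;*

*(b) if the number of strips is fixed and $\bar n\to\infty$, the estimate of Lemma 3 holds, for all $q$ and all schedules, with the factor*

$$1-(1-o(1))\,\chi\,\frac{\omega}{2-\gamma}\,\frac{\pi^2}{\bar n^2}$$

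*per cycle, in a norm that depends only on the grid, the strips and the parameters.*

*Proof.* The hypotheses give $\kappa<4/3$ and $\kappa(1-\gamma/8)\le1$. Take $c_{kj}=1/4$ for all partners. Let $f_k$ be the number of neighbours of point $k$ that fall outside the grid. At most one neighbour lies in another strip, so

$$\tau_k\ge(2-f_k)/16,\qquad\delta_k\le\gamma\kappa f_k/16.$$

(a) Take $u=\mathbf 1$. Then (16) holds. If $f_k=0$, the first alternative in (17) holds. If $f_k\ge1$, then $\rho_k=1-f_k/4$ and

$$\kappa(1+\rho_k-2\gamma\tau_k)\le2\kappa(1-\gamma/8)-\kappa f_k(2-\gamma)/8<2.$$

So Theorem 3 applies.

(b) Put $a=\lceil\sqrt{\bar n}\rceil$, $\ell=\bar n+1+2a$ and $\sigma=2-2\cos(\pi/\ell)$, so that $\sigma\sim\pi^2/\bar n^2$. On $[-a,\bar n+1+a]$ define

$$\varphi(x)=\sin\frac{\pi(x+a)}{\ell},\qquad\psi=\varphi+2\sigma\sum_s\varphi(s)\,b_s.$$

Here $s$ runs over the first lines of the strips. The function $b_s$ is the tent function that vanishes at both ends of the interval and whose slope drops by one at $s$.

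Concavity gives $\varphi(s)b_s\le b_s(s)\varphi\le\ell\varphi/4$, so $\psi=(1+o(1))\varphi$ uniformly. Both $\varphi$ and $\psi$ are concave and vanish at the ends. Hence their consecutive values on $\{0,\dots,\bar n+1\}$ have ratios between $a/(a+1)$ and $(a+1)/a$.

At point $x$ of line $y$ take $u_k=\varphi(x)\psi(y)$. Fix $\varepsilon\in(0,1)$, and put $1-\lambda=(1-\varepsilon)\kappa\sigma/(2-\gamma)$. Condition (9) holds for large $\bar n$, because $3\kappa/2<2$.

The negative second difference of $\varphi$ is $\sigma\varphi$. That of $\psi$ is $3\sigma\varphi$ on the first lines of the strips and $\sigma\varphi$ elsewhere. We check (10), divided by $u_k$, in three cases.

- If $f_k\ge1$, the left side is at least $(1-o(1))\kappa f_k/4$. The right side is at most $\gamma\kappa f_k/8+o(1)$.
- If $f_k=0$ and $y$ is not a first line, the left side is $(1+o(1))\kappa\sigma/2$. The right side is $(1-\lambda)(1-\gamma/2+o(1))$.
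- If $f_k=0$ and $y$ is a first line, the left side is $(1+o(1))\kappa\sigma$. The right side is $(1-\lambda)(1-\gamma/4+o(1))$, and $1-\gamma/4<2-\gamma$.

In each case (10) holds for large $\bar n$. Lemma 4 gives $1-\eta=(1-\varepsilon)\omega\sigma/(2-\gamma)$, and $\varepsilon$ is arbitrary. ∎

For $\gamma=\omega=4-2\sqrt2\approx1.17$ we have $\omega/(2-\gamma)=\sqrt2$. Without overlap ($\chi=1$), the guaranteed rate per asynchronous cycle is therefore asymptotically $\sqrt2$ times the rate per sweep of the sequential Gauss–Seidel method for the linear system, whose factor is $\cos^2(\pi/(\bar n+1))$.

Theorem 5 covers the runs of [4] with $(\gamma,\omega)=(1.1,1.1)$ and $(1.0,1.1)$, which lie outside the theory given there. It does not cover the experimental optimum $(1.9,1.2)$. By Theorem 4, that pair fails on the class $\mathcal B(3,1/4)$, so any guarantee for it must use further properties of the grid, the overlap, the data or the schedule. We do not claim that the constant $4-2\sqrt2$ is optimal for the grid itself.
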